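# Logarithmic Dependence on the Penalty Parameter for a Local MM Subspace Method on Regular Constrained Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The penalized Majorization-Minimization (MM) subspace method of Chouzenoux, Martin and Pesquet is known to have optimal cluster points on convex problems. We bound its total number of inner iterations, without convexity or the Kurdyka-Łojasiewicz property. We use quadratic penalties, geometrically increasing penalty parameters $\gamma$, and the two-dimensional memory gradient subspace, restarted with a suitable period of order $\log\gamma$. Near a local minimizer satisfying strict complementarity and the second-order sufficient condition, with affine or linearly independent active constraints, the whole sequence converges and accuracy $\varepsilon$ costs $O(\log^2(1/\varepsilon))$ iterations. For bound constraints, period two gives $O(\log(1/\varepsilon))$. On convex problems with such a minimizer, this holds from any starting point. For regular equality constraints and initial points of bounded penalized cost, an $\varepsilon$-KKT point costs $O(\varepsilon^{-2}\log(1/\varepsilon))$ iterations. The original local majorants are used for affine constraints, and Gauss-Newton ones for curved constraints.

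**Keywords** constrained optimization · exterior penalty method · Majorization-Minimization · memory gradient · iteration complexity

## 1 Introduction

Exterior penalty methods address the problem

$$\underset{x\in C}{\text{minimize}}\;\;F(x)\tag{1}$$

by minimizing $F_\gamma=F+\gamma R$ for increasing values of $\gamma$, where $R\ge0$ vanishes exactly on $C$. They need neither multiplier updates nor projections onto $C$, which suits large imaging problems. Their weakness is that the condition number of $F_\gamma$ typically grows like $\gamma$.

Against this difficulty, Chouzenoux, Martin and Pesquet [4] combined subspace steps, local majorants that ignore satisfied constraints, and an extrapolated initial guess. Their main result [4, Theorem 2] assumes that the functions $F_\gamma$ are coercive, have the Kurdyka-Łojasiewicz (KL) property, and are convex for large $\gamma$. It states that the outer iterates are bounded and that their cluster points solve (1). The number of inner iterations is not estimated, and the nonconvex case and the local rate are listed as open.

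Earlier work on the cost of penalty methods falls into three groups. The first uses first-order inner solvers and obtains bounds polynomial in the accuracy $\varepsilon$.

- On convex problems, accelerated penalty schemes need $O(\varepsilon^{-1})$ iterations, or $O(\varepsilon^{-1/2})$ under strong convexity [17].
- For nonconvex costs, $\widetilde O(\varepsilon^{-5/2})$ is known for convex constraints under a Slater condition [14].
- For nonlinear equality constraints satisfying a Polyak-Łojasiewicz condition, Goyens and Grapiglia [11] obtain $\widetilde O(\varepsilon^{-3})$. They reach $\widetilde O(\varepsilon^{-2})$ with a second-order inner solver.
- Xu, Li and Pong [18] prove convergence of the whole sequence for a quadratic penalty method under the KL property, with polynomial rates.

The second group spends more on each step. Newton steps with extrapolation converge superlinearly at nondegenerate solutions [7,10]. The linearized penalty method of [8] needs $O(\varepsilon^{-5/2})$ linear solves, and the exact penalty method of [21] needs $O(\varepsilon^{-2})$ convex subproblems. One may also leave the pure penalty framework and update multipliers, which gives local linear convergence [2].

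The third group exploits the splitting of the spectrum of $\nabla^2F_\gamma$ into two clusters, and is the closest to our work. Luenberger [15] observed that conjugate gradients, restarted after one more step than there are active constraints, have an asymptotic rate insensitive to $\gamma$. His analysis rests on the quadratic model at the minimizer, and in imaging such cycles would be very long. For exactly quadratic costs, the dependence on the gap between two clusters is logarithmic [1]. Kelner et al. [13] obtain logarithmic dependence for sums of non-interacting strongly convex functions, using prescribed short and long steps (see also [6]). These results do not apply to MM steps, where the majorant and the cost differ by as much as the small cluster itself. Such errors are also far larger than those in the perturbation theory of conjugate gradients [12]. For a general subspace, the MM analysis of [5] guarantees only the rate of a gradient step.

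We show that the logarithmic dependence survives these errors. We prove three results for quadratic penalties.

1. If the curvature of the cost and of its majorants is a fixed two-cluster matrix plus a bounded perturbation, then $O(\log\gamma)$ memory gradient iterations decrease the cost by a fixed multiple of the smallest squared gradient norm encountered (Proposition 1). The perturbation may change at every step, and the constants do not depend on the dimension.
2. Near a nondegenerate local minimizer, the whole sequence converges and accuracy $\varepsilon$ costs $O(\log^2(1/\varepsilon))$ inner iterations. The cost is $O(\log(1/\varepsilon))$ for bound constraints or a single active constraint (Theorem 1). Under the convexity assumption of [4], the starting point is arbitrary (Corollary 1).
3. For regular equality constraints and initial points of bounded penalized cost, an $\varepsilon$-KKT point costs $O(\varepsilon^{-2}\log(1/\varepsilon))$ iterations (Theorem 2). This gains a factor $1/\varepsilon$ over the first-order bound of [11], under a stronger regularity condition which linear independence implies. Up to the logarithm, it is the optimal order for unconstrained problems [3].

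The method updates no multiplier and solves no linear system larger than $2\times2$. For affine inequality constraints it is an instance of the algorithm of [4]. For curved constraints we change the rule that selects the local majorant. Our regularity assumptions are not needed for the qualitative theorem of [4], and we claim no rate without them.

Section 2 states the problem and Section 3 describes the inner algorithm. Section 4 contains the key estimate, which Section 5 applies to the penalty method. Section 6 shows on examples what each ingredient contributes.

## 2 Considered optimization problem

### 2.1 Notation and definitions

Vectors carry the Euclidean norm and matrices the spectral norm. We write $\preceq$ for the Loewner order, $\operatorname{ran}$ for the range, $\operatorname{conv}$ for the convex hull, and $c'(x)$ for the Jacobian of a map $c$. A symmetric matrix $A_F(x)$ is a *majorant curvature* of $F$ at $x$ if

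$$(\forall s\in\mathbb R^N)\quad F(x+s)\le F(x)+\nabla F(x)^\top s+\tfrac12s^\top A_F(x)s.\tag{2}$$

### 2.2 Optimization problem

Let $c_1,\dots,c_r:\mathbb R^N\to\mathbb R$ and $\mathcal E\subseteq\{1,\dots,r\}$. The set $C$ is defined by $c_i(x)=0$ for $i\in\mathcal E$ and $c_i(x)\le0$ for $i\notin\mathcal E$. The penalized cost is

$$F_\gamma=F+\gamma R,\qquad R=\sum_{i\in\mathcal E}c_i^2+\sum_{i\notin\mathcal E}\max\{c_i,0\}^2.\tag{3}$$

**Assumption 1.**

(i) *$C$ is nonempty, and $F,c_1,\dots,c_r$ have locally Lipschitz gradients.*

(ii) *$F$ has a locally bounded majorant curvature with $A_F(x)\succeq\eta I$ for some $\eta>0$ and all $x$.*

(iii) *$F_{\gamma_0}$ is coercive for some $\gamma_0\ge1$.*

## 3 Restarted local MM memory gradient algorithm

### 3.1 Description of the algorithm

Fix $\gamma\ge\gamma_0$ and a period $m\ge1$. For $x\in\mathbb R^N$ and $\mathbf I\subseteq\{1,\dots,r\}$, set

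$$\mathbf I(x)=\mathcal E\cup\{i\mid c_i(x)>0\},\qquad A^{(\mathbf I)}(x)=A_F(x)+2\gamma\sum_{i\in\mathbf I}\nabla c_i(x)\nabla c_i(x)^\top.\tag{4}$$

Write $g_k=\nabla F_\gamma(x_k)$ and $s_k=x_{k+1}-x_k$. We use the memory gradient subspace [16] with restarts:

$$V_k=\begin{cases}\operatorname{span}\{g_k\}&\text{if }m\text{ divides }k,\\ \operatorname{span}\{g_k,s_{k-1}\}&\text{otherwise.}\end{cases}\tag{5}$$

A *cycle* consists of $m$ consecutive iterations starting at a multiple of $m$.

For $A\succ0$, let $s(A)$ minimize $g_k^\top s+\frac12s^\top As$ over $V_k$, and put $h(A)=s(A)^\top As(A)$. For $g_k\ne0$,

$$h(A)=-g_k^\top s(A)=\max_{y\in V_k\setminus\{0\}}\frac{(g_k^\top y)^2}{y^\top Ay}\ge\frac{\|g_k\|^2}{\|A\|}.\tag{6}$$

The quadratic model majorizes $F_\gamma$ at the trial point exactly when

$$F_\gamma(x_k+s(A))\le F_\gamma(x_k)-\tfrac12h(A).\tag{7}$$

The curvature $A_k$ is selected by one of two rules.

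**Rule A** (all $c_i$ affine). Start from $\mathbf I=\mathbf I(x_k)$. While the trial point $y=x_k+s(A^{(\mathbf I)}(x_k))$ has $\mathbf I(y)\not\subseteq\mathbf I$, replace $\mathbf I$ by $\mathbf I\cup\mathbf I(y)$. Then take $A_k=A^{(\mathbf I)}(x_k)$.

**Rule B** (general $c_i$). Take $A_k=A^{(\mathbf I(x_k))}(x_k)+\theta_kI$, where $\theta_k$ is the first of $0,1,2,4,8,\dots$ for which (7) holds.

Rule A is the rule of [4, Algorithm 2], with the convention that equality constraints are always included. Rule B is a Levenberg-Marquardt rule, akin to the one used in the full space in [8]. All results below hold for either rule, where it is defined.

> **Algorithm 1:** $\mathrm{MMS}^{\rm loc}(x_0,\gamma,\varepsilon,m)$
>
> For $k=0,1,\dots$
> 1. Form $V_k$ by (5) and select $A_k$.
> 2. Set $x_{k+1}=x_k+s(A_k)$ and $h_k=h(A_k)$.
> 3. If $\|\nabla F_\gamma(x_{k+1})\|<\varepsilon$, return $x_{k+1}$.

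An iteration needs one gradient, and the products of $A_F(x_k)$ and of the constraint Jacobian with two vectors. Each trial adds a $2\times2$ system and one evaluation of the constraints or of $F_\gamma$.

### 3.2 Descent property

**Lemma 1** *Suppose that Assumption 1 holds, and let $X$ be a compact set containing $\{x\mid F_\gamma(x)\le F_\gamma(x_0)\}$. Then every $A_k$ is well defined, satisfies (7), and has $\|A_k\|\le M_X\gamma$, where $M_X$ does not depend on $\gamma$. For $\varepsilon>0$, Algorithm 1 terminates.*

*Proof.* Suppose that $x_k\in X$. Rule A ends because $\mathbf I$ grows. For $i\in\mathbf I$, the $i$-th term of $R$ has majorant curvature $2\nabla c_i\nabla c_i^\top$. For $i\notin\mathbf I$, it vanishes at $x_k$ and at $x_{k+1}$, and its gradient vanishes at $x_k$. With (2), this gives (7).

For Rule B, choose $M$ independent of $\gamma$ such that $\nabla F_\gamma$ is bounded by $M\gamma$ and $M\gamma$-Lipschitz within distance $1$ of $\operatorname{conv}X$. A trial with $\theta\ge M\gamma$ has length at most $1$, and so satisfies (7).

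In both cases $\|A_k\|=O(\gamma)$ and $x_{k+1}\in X$. Since $F_\gamma$ is bounded below, (6) and (7) imply termination. □

## 4 Decrease achieved by one cycle

Lemma 1 guarantees a decrease of order $\|g_k\|^2/\gamma$ per iteration. We now show that a cycle of logarithmic length removes the factor $1/\gamma$. In the applications, the matrix $H$ below is the part of the curvature that grows with $\gamma$.

**Proposition 1** *For every $K\ge1$ there is $\delta_K>0$ with the following property. Let $H\succeq0$ be a symmetric matrix whose nonzero eigenvalues lie in $[\|H\|/K,\|H\|]$, and let $\nu,\tau>0$. Let $g_0,\dots,g_m\in\mathbb R^N$ and let $A_0,\dots,A_{m-1}$ be symmetric positive definite. With $s_{-1}=0$, let $s_k$ minimize $g_k^\top s+\frac12s^\top A_ks$ over $\operatorname{span}\{g_k,s_{k-1}\}$, and put $h_k=s_k^\top A_ks_k$.*

*Suppose that $\|g_k\|\ge\tau$ for all $k<m$, and that*

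$$\|A_k-H\|\le\nu,\qquad\|g_{k+1}-g_k-Hs_k\|\le\nu\|s_k\|\tag{8}$$

*for every $k<m$ such that $\nu\sum_{i<k}\|s_i\|\le\tau$. Suppose also that*

*(a) $m\ge1+10K\log(2+\|H\|/\nu)$, or (b) $K=1$ and $m\ge2$.*

*Then $\sum_{k<m}h_k\ge\delta_K\tau^2/\nu$.*

The proof shows that, as long as the decrease is small, the search direction is an average of past gradients whose component in $\operatorname{ran}H$ decays geometrically. For exact conjugate gradients, this average is the smoothed residual of [19], and the identity giving its norm is the one behind Zoutendijk's analysis [20].

*Proof.* Divide $A_k$ and $H$ by $\nu$, divide $g_k$ by $\tau$, and multiply $s_k$ by $\nu/\tau$. This reduces the statement to $\nu=\tau=1$.

Suppose that $\sum_{k<m}h_k\le\delta$. We derive a contradiction when $\delta$ is small enough in terms of $K$. All implied constants in this proof depend only on $K$. Let $\Lambda=\|H\|$, let $Q$ be the orthogonal projector onto $\operatorname{ran}H$, and let $P=I-Q$. By (6), $1\le\|g_0\|^2\le(\Lambda+1)\delta$, so $\Lambda$ is large. Case (b) is treated in the appendix. Here we assume (a).

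Put $w_k=-s_k/h_k$. This vector minimizes $w^\top A_kw$ among the vectors of $\operatorname{span}\{g_k,s_{k-1}\}$ with $g_k^\top w=1$, and the minimum is $1/h_k$. Let $Y=2\sqrt{2K}$ and $T=4Y$. We prove by induction that, for $k\le m-1$, there are $S_k>0$ and $z_k\in\operatorname{conv}\{g_0,\dots,g_k\}$ with

$$w_k=S_kz_k,\qquad\|w_k\|\le T,\qquad|\log\rho_k|\le M_0\sum_{i<k}h_i,\tag{9}$$

where

$$\rho_k=\|w_k\|^2/S_k=\|w_k\|\,\|z_k\|=S_k\|z_k\|^2.$$

The constant $M_0$ is fixed in Step 3. Until then we use only $\rho_k\ge0.9$, which holds once $M_0\delta$ is small, so the choice is not circular.

For $k=0$, take $z_0=g_0$ and $S_0=\|g_0\|^{-2}$. Now assume (9) up to some $k\le m-2$. We drop the index $k$ and denote the index $k+1$ by a superscript $+$.

*Step 1: upper bounds.* Since $\sum_{i\le k}\|s_i\|\le T\delta\le1$, (8) holds up to index $k+1$. As $PH=0$, we have $\|P(g_{i+1}-g_i)\|\le Th_i$ for $i\le k$. Therefore

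$$\|P(y-y')\|\le T\delta\quad\text{for all }y,y'\in\operatorname{conv}\{g_0,\dots,g_{k+1}\}.\tag{10}$$

The vector $\tilde g=g+As$ is orthogonal to $g$ and $w$, and (8) gives $\|g^+-\tilde g\|\le2h\|w\|$. With $\chi=w^\top g^+$, it follows that

$$|g^\top g^+|\le2h\|w\|\,\|g\|,\qquad|\chi|\le2h\|w\|^2.\tag{11}$$

Moreover $\|g\|^2+\|\tilde g\|^2=\|As\|^2\le(\Lambda+1)h$, and $h\,w^\top Hw\le1+h\|w\|^2$. Since $\Lambda$ is large and $h\|w\|^2\le T^2\delta$, we obtain

$$\max\{\|g\|^2,\|g^+\|^2\}\le\tfrac32\Lambda h,\qquad\Lambda h\|Qw\|^2\le\tfrac43K.\tag{12}$$

*Step 2: a lower bound on $\|g^+\|$.* We claim that $\|g^+\|\,\|Qw\|\ge\|w\|/(2T)$. If $\|Qw\|\ge\|w\|/2$, this follows from $\|g^+\|\ge1$. Otherwise (10) gives

$$w^\top Pg^+=w^\top Pz+O(\delta)=\|Pw\|^2/S+O(\delta)\ge\tfrac34\rho-O(\delta).$$

Since $\chi=O(\delta)$, we get $|w^\top Qg^+|\ge1/2\ge\|w\|/(2T)$, which proves the claim. Combining it with (12),

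$$\Lambda h\|w\|^2=O(\|g^+\|^2).\tag{13}$$

*Step 3: the next direction.* Put $u=g^+/\|g^+\|^2$ and $v=w-\chi u$, so that $v\perp g^+$. By (8), $hA^+w=g-g^++f$ with $\|f\|\le4h\|w\|$. By (11)–(13), $g^\top g^+=O(h\|g^+\|)$. Since $\|g^+\|\ge1$,

$$h\,u^\top A^+w=-1+O(h).$$

From $\|A^+-A\|\le2$, (11) and (13), we also have

$$h\,w^\top A^+w=1+O(h),\qquad|\chi|\,h\,u^\top A^+u\le\frac{2h^2\|w\|^2(\Lambda+1)}{\|g^+\|^2}=O(h).$$

Hence $h\,v^\top A^+v=1+O(h)$ and $h\,u^\top A^+v=-1+O(h)$. The vector $w^+$ minimizes the quadratic form of $A^+$ on the line $u+\mathbb Rv$. Thus $w^+=u+\beta v$ with $\beta=1+O(h)$, and

$$w^+=\beta w+\frac{1-\beta\chi}{\|g^+\|^2}\,g^+,\qquad\|w^+\|^2=\beta^2\|w\|^2+\frac{1-\beta^2\chi^2}{\|g^+\|^2}.\tag{14}$$

Define

$$S^+=\beta S+\frac{1-\beta\chi}{\|g^+\|^2},\qquad\omega=\frac{1-\beta\chi}{S^+\|g^+\|^2}\in(0,1),\qquad z^+=(1-\omega)z+\omega g^+.$$

Then $w^+=S^+z^+$ and $\rho^+=(1-\omega)\beta\rho+\omega(1+\beta\chi)$. Choose $M_0$, depending only on $K$, so that $|\log\beta|$ and $|\log(1+\beta\chi)|$ are at most $M_0h$. Then $|\log\rho^+|\le|\log\rho|+M_0h$.

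*Step 4: the bound $\|w^+\|\le T$.* We have $\|w_0\|\le1<Y$. By (14), $\|w_i\|<Y$ implies $\|w_{i+1}\|\le2Y$ for $i\le k$. So we are done unless $\|w_i\|\ge Y$ for some $i\le k$.

For the first such $i$, we have $\|w_i\|\le2Y$. Also (12) and $\|g_i\|\ge1$ give $\|Qw_i\|\le\sqrt{2K}\le\|w_i\|/2$. Hence

$$\|Pz_i\|=\frac{\rho_i\|Pw_i\|}{\|w_i\|^2}\ge\frac{\sqrt3\,\rho_i}{4Y}.$$

By (10), $\|z^+\|\ge1/(3Y)$ for small $\delta$. Thus $\|w^+\|=\rho^+/\|z^+\|\le4Y=T$, which completes the induction.

*Step 5: decay of $Qz_k$.* Let $k\le m-2$ and $D=\|z\|^2+\|g^+\|^2$. We have $\rho=1+O(\delta)$, $\|z\|\ge1/(2T)$, and $z^\top g^+=\chi/S=O(\delta)\|z\|^2$. Together with (10), these give

$$\omega=(1+O(\delta))\frac{\|z\|^2}{D},\qquad(Qz)^\top(g^+-z)=-(1+O(\delta))\|z\|^2,\qquad\|Q(g^+-z)\|^2\le(1+O(\delta))D.$$

Expanding $Qz^+=Qz+\omega Q(g^+-z)$ yields

$$\|Qz^+\|^2\le\|Qz\|^2-\frac45\,\frac{\|z\|^4}{D}.$$

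By (12), $\|g^+\|^2\|Qz\|^2\le2K/S^2\le3K\|z\|^4$. Hence $D\|Qz\|^2\le4K\|z\|^4$, and

$$\|Qz^+\|^2\le\Big(1-\frac1{5K}\Big)\|Qz\|^2.$$

Since $\|Qz_0\|^2\le\|g_0\|^2\le\Lambda+2$, condition (a) gives $\|Qz_{m-1}\|^2\le1/(\Lambda+2)$. As $S_{m-1}\le2T^2$,

$$1/h_{m-1}=w_{m-1}^\top A_{m-1}w_{m-1}\le T^2+\Lambda S_{m-1}^2\|Qz_{m-1}\|^2\le T^2+4T^4.$$

For small $\delta$, this contradicts $h_{m-1}\le\delta$. □

## 5 Complexity in the sequential penalty framework

### 5.1 Inexact exterior penalty method

Fix $q>1$ and $\kappa>0$, and set

$$\gamma_j=\gamma_0q^j,\qquad\varepsilon_j=\kappa/\gamma_j.\tag{15}$$

> **Algorithm 2:** P-MMS$^{\rm loc}$
>
> For $j=0,1,\dots$, choose $\mathsf x_j^{(0)}$ and compute $\mathsf x_j=\mathrm{MMS}^{\rm loc}(\mathsf x_j^{(0)},\gamma_j,\varepsilon_j,m_j)$.

Let $n_j$ be the number of inner iterations in the $j$-th call. It is finite by Lemma 1.

The initial guess proposed as a heuristic in [4, Eq. (103)] is an extrapolation in $1/\gamma$, in the tradition of [9]. Under (15), it reads

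$$\mathsf x_j^{(0)}=\mathsf x_{j-1}+q^{-1}(\mathsf x_{j-1}-\mathsf x_{j-2}),\qquad j\ge2.\tag{16}$$

**Definition 1** The periods $(m_j)$ are *$K$-admissible* if $m_j\ge11K\log\gamma_j$ for all large $j$, or if $K=1$ and $m_j\ge2$ for all large $j$.

If $\|H\|=O(\gamma_j)$ and $\nu$ is fixed, such periods satisfy (a) or (b) of Proposition 1 for large $j$.

### 5.2 Assumptions

The local analysis uses the following nondegeneracy condition.

**Assumption 2.** *Let $x^*\in C$, $\mathcal A=\{i\mid c_i(x^*)=0\}$, $c=(c_i)_{i\in\mathcal A}$ and $J=c'(x^*)$. The maps $F$ and $c$ are $\mathcal C^2$ near $x^*$, and:*

(i) *$c$ is affine, or $J$ has full row rank;*

(ii) *there is $\lambda\in\operatorname{ran}J$ with $\nabla F(x^*)+J^\top\lambda=0$ and $\lambda_i>0$ for $i\in\mathcal A\setminus\mathcal E$;*

(iii) *$W=\nabla^2F(x^*)+\sum_{i\in\mathcal A}\lambda_i\nabla^2c_i(x^*)$ is positive definite on $\ker J$.*

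*We let $K\ge1$ be such that the nonzero singular values of $J$ are at least $\|J\|/\sqrt K$.*

When $J$ has full row rank, (ii) is the usual strict complementarity condition. One can take $K=1$ if a single constraint is active, or if the active gradients are orthonormal, as they are for bound constraints.

The global analysis uses instead the following condition.

**Assumption 3.** *All constraints are equalities, and $c=(c_1,\dots,c_r)$. There are $\overline F\in\mathbb R$, $\sigma>0$ and $K\ge1$ such that:*

(i) *$F_{\gamma_j}(\mathsf x_j^{(0)})\le\overline F$ for all $j$;*

(ii) *if $F_{\gamma_0}(x)\le\overline F$ and $\|c(x)\|\le\sigma$, then $c(x)\in\operatorname{ran}c'(x)$ and the nonzero singular values of $c'(x)$ are at least $\max\{\sigma,\|c'(x)\|/\sqrt K\}$.*

If a feasible point is known, (i) is enforced by falling back on it whenever the proposed initial guess is worse, much as in [11]. Condition (ii) holds for some $\sigma$ and $K$ if $c$ is affine. By compactness, it also holds if $c'$ has full row rank at every feasible point where $F\le\overline F$.

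### 5.3 Local convergence rate

Assumptions 1 and 2 hold throughout this subsection. Choose $\xi$ with $2J\xi=\lambda$, and define

$$p_\gamma=x^*+\xi/\gamma,\qquad\|v\|_\gamma^2=\|v\|^2+\gamma\|Jv\|^2,\qquad\mathcal B_\gamma(\varrho)=\{x\mid\|x-p_\gamma\|_\gamma\le\varrho/\gamma\}.$$

The next two lemmas are versions of classical estimates on the penalty trajectory [2,9], stated in the norm that we need.

**Lemma 2** *There are a neighborhood $U$ of $x^*$ and $M_1>0$ such that, for all large $\gamma$, every $x\in U$ with $\|\nabla F_\gamma(x)\|\le\kappa/\gamma$ belongs to $\mathcal B_\gamma(M_1)$.*

*Proof.* Otherwise there are sequences $x\to x^*$ and $\gamma\to\infty$, whose index we omit, with $\|\nabla F_\gamma(x)\|\le\kappa/\gamma$ and $\gamma\|x-p_\gamma\|_\gamma\to\infty$. Put $\zeta=2\gamma c(x)$, which lies in $\operatorname{ran}J$ by Assumption 2(i). Let $\mu_i=\zeta_i$ for $i\in\mathcal E$ and $\mu_i=\max\{\zeta_i,0\}$ for $i\in\mathcal A\setminus\mathcal E$. Then

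$$\nabla F(x)+c'(x)^\top\mu=O(1/\gamma).$$

We first show that $\zeta\to\lambda$. If $J$ has full row rank, then $\mu\to\lambda$, and Assumption 2(ii) gives the claim. If $c$ is affine, then $J^\top(\mu-\lambda)\to0$, so $(\mu-\lambda)^\top(\zeta-\lambda)=o(\|\zeta-\lambda\|)$. Let $\ell>0$ be a lower bound for the $\lambda_i$ with $i\in\mathcal A\setminus\mathcal E$. The $i$-th term of this scalar product is at least $|\zeta_i-\lambda_i|\min\{|\zeta_i-\lambda_i|,\ell\}$, which forces $\zeta\to\lambda$.

In particular, $\mu=\zeta$ eventually. With $d=x-x^*$, Taylor expansion gives

$$Wd+J^\top(\zeta-\lambda)=O(1/\gamma)+o(\|d\|),\qquad Jd=O(1/\gamma)+o(\|d\|).$$

By Assumption 2(iii), the map $(d,y)\mapsto(Wd+J^\top y,Jd)$ is injective on $\mathbb R^N\times\operatorname{ran}J$. Hence $\|d\|+\|\zeta-\lambda\|=O(1/\gamma)$. Finally,

$$2\gamma J(x-p_\gamma)=\zeta-\lambda+O(\gamma\|d\|^2)=O(1/\gamma).$$

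Thus $\|x-p_\gamma\|_\gamma=O(1/\gamma)$, a contradiction. □

**Lemma 3** *There are $a,b,M_2>0$ such that the following holds for every $\varrho>0$ and all $\gamma$ large enough in terms of $\varrho$. We have $\|\nabla F_\gamma(p_\gamma)\|\le M_2/\gamma$. For $x\in\mathcal B_\gamma(\varrho)$, we have $\mathbf I(x)=\mathcal A$, the function $F_\gamma$ is $\mathcal C^2$ near $x$, and for all $v$,*

$$a\|v\|_\gamma^2\le v^\top\nabla^2F_\gamma(x)v\le b\|v\|_\gamma^2,\qquad a\|v\|_\gamma^2\le v^\top A^{(\mathcal A)}(x)v.\tag{17}$$

*Moreover, $\nabla^2F_\gamma(x)$ and $A^{(\mathcal A)}(x)$ differ from $2\gamma J^\top J$ by at most a constant $\nu_\varrho$ independent of $\gamma$.*

*Proof.* Since $2\gamma c(p_\gamma)=\lambda+O(1/\gamma)$, Assumption 2(ii) gives the first claim. Uniformly on $\mathcal B_\gamma(\varrho)$,

$$x-x^*=O(1/\gamma),\qquad c'(x)=J+O(1/\gamma),\qquad2\gamma c(x)=\lambda+O(\gamma^{-1/2}).$$

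So the active inequalities are strictly violated at $x$, and the other inequalities are strictly satisfied. Hence $\mathbf I(x)=\mathcal A$, and

$$\nabla^2F_\gamma(x)=W+o(1)+2\gamma c'(x)^\top c'(x),\qquad A^{(\mathcal A)}(x)=A_F(x)+2\gamma c'(x)^\top c'(x).$$

This proves the last claim. Next, $\gamma\|c'(x)v\|^2=\gamma\|Jv\|^2+o(1)\|v\|_\gamma^2$. By Assumption 2(iii), $W+tJ^\top J\succ0$ for some $t>0$. Together with $A_F\succeq\eta I$, this gives (17) with $a$ and $b$ independent of $\varrho$. □

**Theorem 1** *Suppose that Assumptions 1 and 2 hold. Run Algorithm 2 with (15), the initial guess (16), and $K$-admissible periods. There are a neighborhood $U$ of $x^*$, an index $j_0\ge2$ and $M>0$ with the following property. If $\mathsf x_{j_1-2},\mathsf x_{j_1-1}\in U$ for some $j_1\ge j_0$, then*

$$(\forall j\ge j_1)\qquad\|\mathsf x_j-x^*\|\le M/\gamma_j\quad\text{and}\quad n_j\le Mm_j.$$

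*In that case, the total number of inner iterations needed to reach $\|\mathsf x_j-x^*\|\le\varepsilon$ is $O(\log^2(1/\varepsilon))$ if $m_j=O(\log\gamma_j)$. It is $O(\log(1/\varepsilon))$ if $K=1$ and $m_j=2$.*

*Proof.* Take $U$ from Lemma 2. Let $j$ be large, write $\gamma=\gamma_j$, and suppose that $\mathsf x_{j-2},\mathsf x_{j-1}\in U$.

*The initial point.* The points $p_{\gamma_j}$ satisfy the recursion (16) exactly. Applying Lemma 2 to $\mathsf x_{j-2}$ and $\mathsf x_{j-1}$ therefore gives $\mathsf x_j^{(0)}\in\mathcal B_\gamma(\varrho_0)$ with $\varrho_0=3q^3M_1$.

*The inner iterates.* Put $E=M_2\varrho_0+b\varrho_0^2/2$. Choose $\varrho_1\ge\varrho_0$ such that $at^2/2-M_2t>E$ for all $t>\varrho_1$. Apply Lemma 3 with

$$\varrho=\varrho_1+(M_2+b\varrho_1)/a.$$

For $x\in\mathcal B_\gamma(\varrho)$ and $t=\gamma\|x-p_\gamma\|_\gamma$, integration of (17) gives

$$\tfrac a2t^2-M_2t\le\gamma^2\big(F_\gamma(x)-F_\gamma(p_\gamma)\big)\le M_2t+\tfrac b2t^2.\tag{18}$$

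Hence every point of $\mathcal B_\gamma(\varrho)$ whose cost is at most $F_\gamma(\mathsf x_j^{(0)})$ lies in $\mathcal B_\gamma(\varrho_1)$.

Suppose that $x_k\in\mathcal B_\gamma(\varrho_1)$. By Lemma 3, $|g_k^\top v|\le(M_2+b\varrho_1)\|v\|_\gamma/\gamma$ for all $v$. Every trial curvature $A$ dominates $A^{(\mathcal A)}(x_k)$, so its step $s$ satisfies

$$a\|s\|_\gamma^2\le s^\top As=-g_k^\top s\le(M_2+b\varrho_1)\|s\|_\gamma/\gamma.$$

Thus all trial points lie in $\mathcal B_\gamma(\varrho)$, and descent gives $x_{k+1}\in\mathcal B_\gamma(\varrho_1)$. By induction, $\mathsf x_j\in\mathcal B_\gamma(\varrho_1)$. In particular $\|\mathsf x_j-x^*\|\le(\varrho_1+\|\xi\|)/\gamma_j$. So $\mathsf x_j\in U$ for large $j$, and the argument applies again at $j+1$ with the same constants.

*The number of iterations.* By Lemma 3, Rule A accepts its first trial, and Rule B accepts any $\theta\ge2\nu_\varrho$. Since $\mathcal B_\gamma(\varrho)$ is convex, (8) holds at every iteration with $H=2\gamma J^\top J$ and a constant $\nu$ independent of $j$.

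In every complete cycle other than the first, the stopping test ensures $\|g_k\|\ge\kappa/\gamma$. By Proposition 1 and (7), such a cycle decreases $F_\gamma$ by at least $\delta_K\kappa^2/(2\nu\gamma^2)$. By (18), the total decrease is at most $(E+M_2^2/(2a))/\gamma^2$. The number of cycles is therefore bounded independently of $j$.

Finally, accuracy $\varepsilon$ is reached for $j=O(\log(1/\varepsilon))$. Summing the $n_j$ gives both totals. □

**Corollary 1** *In the setting of Theorem 1, suppose that $F_{\gamma_j}$ is convex for all large $j$, as in [4, Assumption 8]. Then, for any choice of $\mathsf x_0^{(0)}$ and $\mathsf x_1^{(0)}$, the sequence $(\mathsf x_j)$ converges to $x^*$, which solves (1). The bounds of Theorem 1 hold for all large $j$.*

*Proof.* Fix $\varrho>(M_2+\kappa)/a$ and a large $\gamma=\gamma_j$. For $x\notin\mathcal B_\gamma(\varrho)$, let $p_\gamma+v$ be the point where the segment $[p_\gamma,x]$ leaves $\mathcal B_\gamma(\varrho)$. Convexity and Lemma 3 give

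$$\nabla F_\gamma(x)^\top v\ge\nabla F_\gamma(p_\gamma+v)^\top v\ge(a\varrho-M_2)\|v\|_\gamma/\gamma>\kappa\|v\|/\gamma.$$

So $x$ fails the stopping test. Hence $\mathsf x_j\in\mathcal B_{\gamma_j}(\varrho)$ for all large $j$, and Theorem 1 applies.

For $y\in C$, convexity gives $F(y)=F_{\gamma_j}(y)\ge F(\mathsf x_j)-\varepsilon_j\|y-\mathsf x_j\|$. Letting $j\to\infty$ yields $F(y)\ge F(x^*)$. □

### 5.4 Global complexity for equality constraints

We call $x$ an *$\varepsilon$-KKT point* if $\|c(x)\|\le\varepsilon$ and $\|\nabla F(x)+c'(x)^\top\mu\|\le\varepsilon$ for some $\mu$.

**Theorem 2** *Suppose that Assumptions 1 and 3 hold. Run Algorithm 2 with (15) and $K$-admissible periods. Then $(\mathsf x_j)$ is bounded, its cluster points are KKT points of (1), and*

$$\|c(\mathsf x_j)\|=O(1/\gamma_j),\qquad n_j=O(m_j\gamma_j^2).$$

*An $\varepsilon$-KKT point is reached after $O(\varepsilon^{-2}\log(1/\varepsilon))$ inner iterations in total if $m_j=O(\log\gamma_j)$, and after $O(\varepsilon^{-2})$ if $K=1$ and $m_j=2$.*

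*Proof.* All inner iterates lie in the compact set $X=\{x\mid F_{\gamma_0}(x)\le\overline F\}$. With $\gamma=\gamma_j$, they satisfy

$$(\gamma-\gamma_0)\|c(x)\|^2\le\overline F-\min F_{\gamma_0}.$$

For large $j$, Assumption 3(ii) therefore applies to them, and gives

$$2\gamma\sigma\|c(x)\|\le\|\nabla F_\gamma(x)\|+\max_X\|\nabla F\|.\tag{19}$$

Thus the multipliers $2\gamma_jc(\mathsf x_j)$ are bounded. This proves the claims on feasibility and on cluster points.

Consider a complete cycle other than the first, and renumber its iterates from $0$. We show that $\sum_{k<m_j}h_k$ is at least a fixed multiple of $\gamma^{-2}$. We may suppose that this sum is less than $\eta/(2\gamma^2)$. Then $\|s_k\|\le1/\gamma$ for $k<m_j$. By (6) and Lemma 1, $g_k$ is bounded, so (19) gives $\gamma\|c(x_k)\|=O(1)$.

Put $J_k=c'(x_k)$ and $H_k=2\gamma J_k^\top J_k$. For $y=x_k+s$,

$$\nabla F_\gamma(y)-g_k-H_ks=\nabla F(y)-\nabla F(x_k)+2\gamma\big(c'(y)-J_k\big)^\top c(y)+2\gamma J_k^\top\big(c(y)-c(x_k)-J_ks\big).$$

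If $\|s\|\le1/\gamma$, then $\gamma\|c(y)\|=O(1)$ and $\gamma\|s\|^2\le\|s\|$. So there is $\nu_1\ge1$, independent of $j$ and of the cycle, such that

$$\|s\|\le1/\gamma\quad\Longrightarrow\quad\|\nabla F_\gamma(x_k+s)-g_k-H_ks\|\le\nu_1\|s\|.\tag{20}$$

Under Rule B, integrating (20) shows that a trial with $\theta\ge\nu_1$ and length at most $1/\gamma$ is accepted. Suppose that $\theta_k\ge2\nu_1$. The preceding trial, with curvature $A'$ and shift $\theta_k/2$, was rejected. It was therefore longer than $1/\gamma$, and $h(A')\ge\eta/\gamma^2$. Since $A_k\preceq2A'$, (6) gives $h_k\ge\eta/(2\gamma^2)$, which we excluded. Hence $\theta_k<2\nu_1$. Under either rule, $A_k-H_k$ is thus bounded.

Moreover, $\|H_k-H_0\|=O(\gamma\|x_k-x_0\|)$ is bounded whenever $\sum_{i<k}\|s_i\|\le\kappa/\gamma$. Proposition 1 therefore applies with $H=H_0$, $\tau=\kappa/\gamma$ and a constant $\nu\ge1$. It gives $\sum_{k<m_j}h_k\ge\delta_K\kappa^2/(\nu\gamma^2)$.

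The total decrease in one call is at most $\overline F-\min F_{\gamma_0}$, so the call has $O(\gamma_j^2)$ cycles. An $\varepsilon$-KKT point is obtained once $\gamma_j$ is a sufficiently large multiple of $1/\varepsilon$. Summing the geometric series completes the proof. □

**Remark 1**

(i) If $K$ is unknown, periods of order $\log\gamma_j\log\log\gamma_j$ are admissible for every $K$. They add a factor $\log\log(1/\varepsilon)$ to the general bounds.

(ii) The number of trials per iteration is eventually bounded in Theorem 1. In Theorem 2 it is $O(\log\gamma_j)$, by Lemma 1. Trials need no new gradient.

## 6 Role of each ingredient

In each example below, Assumption 2 holds with $K=1$ and $A_F=I$. With period two, Corollary 1 gives a bounded number of inner iterations per call. Removing one ingredient makes a call cost at least a multiple of $\gamma$, for the tolerance $\kappa/\gamma$ and large $\gamma$. These are statements about one call, not lower bounds for the whole outer scheme.

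**Example 1 (global majorants)** Let $N=1$ and $F(x)=x^2/2$, with the constraint $x-1\le0$. The non-local algorithm [4, Algorithm 1] uses the curvature $1+2\gamma$. From $x_0=2\kappa/\gamma$, it produces $x_k=(1-(1+2\gamma)^{-1})^kx_0$. By Bernoulli's inequality, it needs more than $\gamma$ iterations.

**Example 2 (no memory)** Let $N=2$ and $F(x)=\|x\|^2/2$, with the constraint that the second coordinate be zero, and take $m=1$. Then $A_k=\operatorname{Diag}(1,1+2\gamma)$. One step maps a gradient $(t,\pm t)$ to $\frac{\gamma}{1+\gamma}(t,\mp t)$. Starting from such a gradient of norm $2\kappa/\gamma$, more than $\gamma/2$ iterations are needed.

**Example 3 (cold start)** Let $N=1$ and $F(x)=(x-1)^2/2$, with the constraint $x\le0$, and take $x_0=-1$. While $x_k\le0$, the first trial of Rule A lands at $1$ and is rejected. The accepted step is $(1-x_k)/(1+2\gamma)<1/\gamma$, and $|g_k|\ge1$. More than $\gamma$ iterations are needed.

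## 7 Conclusion

On the regular problems considered here, local majorants and one restarted memory direction reduce the cost of ill-conditioning from a factor $\gamma$ to a factor $\log\gamma$. At nondegenerate minimizers, convex or not, this gives convergence of the whole sequence in $O(\log^2(1/\varepsilon))$ inner iterations, and a linear rate for bound constraints. For regular equality constraints and initial points of bounded penalized cost, it gives the unconstrained worst-case order up to a logarithm.

We do not know whether the restarts can be omitted, whether strict complementarity can be dropped from Theorem 1, or whether Theorem 2 extends to inequalities. The analysis assumes exact arithmetic, and we have not evaluated the method numerically.

## Appendix: proof of Proposition 1 in case (b)

*Proof.* We keep the normalization of Section 4, so that $H=\Lambda Q$, $\|g_0\|\ge1$, $\|g_1\|\ge1$ and $h_0+h_1\le\delta$. Since $s_0=-h_0g_0/\|g_0\|^2$ has norm at most $\delta$, (8) holds for $k=0$ and $k=1$. With $t=\Lambda h_0/\|g_0\|^2$,

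$$g_1=g_0-tQg_0+f,\qquad\|f\|\le h_0/\|g_0\|\le\delta.$$

As in (11), $|g_0^\top g_1|\le2h_0$. The vector

$$y=g_1+(t-1)g_0=tPg_0+f$$

lies in $\operatorname{span}\{g_1,s_0\}$. Since $Qy=Qf$, we have $y^\top A_1y\le\|y\|^2+th_0$. By (6), whenever $y\ne0$,

$$h_1\ge\frac{(g_1^\top y)^2}{\|y\|^2+t\delta}.$$

(i) Suppose that $t\le2$. Then $g_1^\top y\ge\|g_1\|^2-2\delta$. Also $Pg_0=Pg_1-Pf$, so $\|y\|\le2\|g_1\|+3\delta$. Hence $h_1\ge1/5$ for small $\delta$.

(ii) Suppose that $t>2$. Computing $g_0^\top y$ from both expressions of $y$ gives $\|Pg_0\|^2\ge\|g_0\|^2/2-2\delta$. Since $\|g_1\|\le t\|g_0\|+\delta$,

$$\frac{g_1^\top y}{t}=\|Pg_0\|^2+f^\top Pg_0+\frac{g_1^\top f}{t}\ge\frac{\|g_0\|^2}{2}-5\delta.$$

Also $\|y\|/t\le\|g_0\|+\delta$. Again $h_1\ge1/5$ for small $\delta$.

Both cases contradict $h_1\le\delta$. □
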